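# Optimal Multi-Agent Persistent Monitoring of a Finite Set of Isolated Targets in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of speed-limited agents that minimizes the average uncertainty of finitely many static targets over a finite horizon. On a line, this optimal control problem is known to reduce to a parametric one when the targets are isolated, meaning that no agent can sense two at once. We prove an exact reduction for isolated targets in a convex mission space of any dimension. It holds for any number of agents with analytic, radially decreasing sensing functions, and agents may share a target. There is an optimal trajectory made of finitely many phases, in which every agent rests on a target, moves straight at full speed, or follows a planar curve given by an explicit differential equation. The number of control discontinuities grows at most linearly with the horizon. For one agent, so does the number of phases. A two-agent example shows that curved phases cannot be avoided, including those that hold an uncertainty exactly at zero.

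## I. Introduction

In persistent monitoring, mobile agents repeatedly visit targets whose uncertainty grows while they are unobserved. Finding the best motion is an infinite-dimensional problem, and gradient-based methods first replace it by a search over a parametric family of trajectories. It is therefore important to know which families contain an optimal solution.

On a line, the answer is simple. Building on [3], Zhou, Yu, Andersson and Cassandras [1], [2] describe optimal trajectories by switching points and dwell times; the analysis of singular arcs in [1] concerns isolated targets. For isolated targets, bounds on the number of parameters that are linear in the horizon were obtained by Pinto et al. [4] for a Kalman–Bucy model and by Hall et al. [5] for mobile targets. These results are all one-dimensional, and [1] leaves higher dimensions to future research.

In higher dimensions, the families used so far carry no guarantee of optimality. Lin and Cassandras [6] find no parametric description for the monitoring of a planar region and optimize over ellipses, while [4] uses Fourier curves. The closest work is that of Hall et al. [7], who consider one agent and isolated targets in the plane. They minimize the period of a cycle that empties each target at each visit. They reformulate each visit exactly as a smooth optimal control problem, which is then solved numerically. Several agents, three dimensions, and visits that do not empty the target are listed there as future work.

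In this paper we extend the reduction of [1], for isolated targets, to every dimension and every number of agents. The result is Theorem 1. It needs no prescribed visiting order, no emptying rule, and no assumption excluding simultaneous events. We show that each visit is planar and is described by the distance to the target, subject to one scalar constraint. All agents sharing a target then turn according to a common weight. This weight is either affine in time or an explicit feedback that holds the uncertainty at zero. The main difficulty is to show that these regimes alternate only finitely often.

Two ideas come from earlier work. Replacing a path by one that is always closer to the target is the method of [4], [5]. Using analyticity to exclude an accumulation of events follows Albrecht and Berg [8] on geodesics with obstacles and Pang and Shen [9] on differential variational systems. We do not invoke their theorems, since our multiplier can jump and can be non-integrable at the end of an interval.

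Section II states the problem. Section III derives the form of optimal motion, and Section IV proves that events do not accumulate. Section V gives the main theorem, Section VI an example, and Section VII concludes.

## II. Persistent Monitoring Problem Formulation

Let $\Omega\subseteq\mathbb R^d$ be a closed convex set containing targets $x_1,\dots,x_M$, with $M\ge2$, and the initial positions of $N$ agents. The agents move in $\Omega$ according to

$$\dot s_j(t)=u_j(t),\qquad \|u_j(t)\|\le1,\qquad t\in[0,T].$$

No collision constraints are imposed. Agent $j$ misses an event at distance $\rho$ with probability $m_j(\rho)$.

**Assumption 1.** We have $m_j(0)=0$ and $m_j(\rho)=1$ for $\rho\ge r_j$. On $[0,r_j]$, the function $m_j$ agrees with a real-analytic function defined near that interval, whose derivative is positive on $(0,r_j]$.

This includes the linear model $m_j=\min\{1,\rho/r_j\}$ of [1] and the quadratic model $m_j=\min\{1,\rho^2/r_j^2\}$ used in [7].

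**Assumption 2.** The targets are isolated: $\Delta:=\min_{i\ne k}\|x_i-x_k\|-2\max_jr_j>0$.

Given $B_i>A_i>0$, the net growth rate of target $i$ is

$$f_i(t)=A_i-B_i+B_i\prod_{j=1}^Nm_j(\|s_j(t)-x_i\|).$$

Its uncertainty starts from $R_i(0)\ge0$. It satisfies $\dot R_i=0$ if $R_i=0$ and $f_i\le0$, and $\dot R_i=f_i$ otherwise. Problem **P1** is

$$\min_u\ J=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt.$$

An agent that cannot get within sensing range of any target before $T$ has no effect, and we discard it.

The uncertainty is given by the Skorokhod reflection formula $R_i=R_i[f_i]$, where

$$R_i[g](t)=\max\Big\{R_i(0)+\int_0^tg,\ \max_{0\le\sigma\le t}\int_\sigma^tg\Big\}.$$

Equivalently, $R_i[g]$ is the smallest nonnegative absolutely continuous function with initial value $R_i(0)$ and derivative at least $g$ almost everywhere. The functional $\Psi_i(g)=\int_0^TR_i[g]\,dt$ is convex, nondecreasing and Lipschitz on $L^1(0,T)$.

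Optimal trajectories need not be unique, so we break ties. Allow the agents to move in all of $\mathbb R^d$; Proposition 1 will show that this changes nothing. Call a trajectory **canonical** if it lexicographically minimizes $(J,K_1,K_2)$, where

$$K_1=\int_0^T\sum_if_i\,dt,\qquad K_2=\int_0^T\sum_{i,j}m_j(\|s_j-x_i\|)\,dt.$$

Canonical trajectories exist, because the admissible paths form a compact set in the uniform norm and all three functionals are continuous.

An **improvement** for agent $j$ is an admissible path that increases none of the values $m_j(\|s_j(t)-x_i\|)$ and decreases at least one. It does not increase $J$ or $K_1$, and it decreases $K_2$. Hence a canonical trajectory admits no improvement. We fix a canonical trajectory throughout Sections III and IV.

## III. Optimal Control Solution

A **visit** of agent $j$ is a maximal time interval on which $\|s_j-x_i\|<r_j$ for some $i$. Put $V=\lfloor T/\Delta\rfloor+1$.

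**Proposition 1.** Each agent makes at most $V$ visits, and the last one ends at $T$. Before the first visit and between visits, it moves straight at full speed. It never leaves $\Omega$.

**Proof.** Suppose that two visits to $x_i$ have no visit to another target between them. Choose a time in each. Between these times, project the path onto the smallest ball centered at $x_i$ that contains both positions. Projection is 1-Lipschitz and the radius is less than $r_j$, so this is an improvement. Distinct visits are therefore at least $\Delta$ apart in time, which gives the bound.

There is at least one visit, since otherwise heading for a reachable target would be an improvement. If the last visit ended before $T$, staying within range would be one. If the passage leading to a visit were not straight at full speed, the agent could arrive early and use the spare time inside the sensing range.

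Finally, projection onto $\Omega$ moves each point outside $\Omega$ strictly closer to every target. Thus the agent is in $\Omega$ during visits, and by convexity also at all other times. ∎

We next examine one visit, placing its target at the origin. For a positive 1-Lipschitz function $\rho$ on an interval, define

$$\Theta(\rho)=\int\frac{\sqrt{1-\dot\rho^2}}{\rho}\,dt.$$

This is the largest angle that an agent with distance profile $\rho$ can sweep.

**Lemma 1.** Let $s$ be an admissible path on $[t_1,t_2]$ that avoids the origin, and let $\theta$ be the angle between $s(t_1)$ and $s(t_2)$.

1. We have $\Theta(\|s\|)\ge\theta$. If equality holds, then $s$ has unit speed and lies in a plane through the origin, with monotone polar angle.
2. Every positive 1-Lipschitz $\tilde\rho$ with the same end values as $\|s\|$ and $\Theta(\tilde\rho)\ge\theta$ is the distance profile of an admissible path from $s(t_1)$ to $s(t_2)$.

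**Proof.** Put $\rho=\|s\|$. The direction $s/\rho$ moves on the unit sphere with speed $\sqrt{\|\dot s\|^2-\dot\rho^2}/\rho$, along a curve of length at least $\theta$. Equality forces unit speed and a shortest great-circle arc.

For the second claim, if $\theta=0$, move along a ray. Otherwise, work in a plane containing the origin and both endpoints, and use the angular velocity $(\theta/\Theta(\tilde\rho))\sqrt{1-\dot{\tilde\rho}^2}/\tilde\rho$. ∎

**Proposition 2.** Let a visit have endpoints $\alpha<\beta$, and put $\rho=\|s_j\|$. There are $\alpha\le\alpha'\le\beta'\le\beta$ such that the agent moves at full speed radially inward on $(\alpha,\alpha')$ and radially outward on $(\beta',\beta)$. One of the following holds:

- The agent is at the target throughout $[\alpha',\beta']$.
- The visit is planar, has unit speed, and satisfies $\rho>0$ and $\Theta(\rho)=\theta$ on $[\alpha,\beta]$. On $(\alpha',\beta')$ the function $\rho$ is strictly convex, and $|\dot\rho|$ is locally bounded away from $1$.

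In the second case with $d=1$, we have $\alpha'=\beta'$.

**Proof.** The speed limit gives

$$\rho(t)\ge\rho^0(t):=\max\{\rho(\alpha)-(t-\alpha),\ \rho(\beta)-(\beta-t),\ 0\}.$$

If $\beta-\alpha\ge\rho(\alpha)+\rho(\beta)$, then going to the target, resting and leaving realizes $\rho^0$. Hence $\rho=\rho^0$, which is the first case.

Otherwise $\rho^0>0$ and $\Theta(\rho^0)=0$. Suppose that $\Theta(\rho)>\theta$, so that $\rho\neq\rho^0$. Put $\rho^\epsilon=\max\{\rho-\epsilon,\rho^0\}$. Since $|\dot\rho|=1$ almost everywhere on $\{\rho=\rho^0\}$, dominated convergence gives $\Theta(\rho^\epsilon)\to\Theta(\rho)$ as $\epsilon\downarrow0$. Lemma 1 then yields an improvement. Thus $\Theta(\rho)=\theta$, and the equality case of Lemma 1 applies.

We claim that $\rho^2-t^2$ is convex. If not, it lies strictly above its chord on some interval $(t_1,t_2)$. We have

$$|\rho(t_1)-\rho(t_2)|\le t_2-t_1<\rho(t_1)+\rho(t_2).$$

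So there is a planar segment of length $t_2-t_1$ that avoids the origin and has end distances $\rho(t_1)$ and $\rho(t_2)$. Let $\hat\rho$ be its distance profile at unit speed. Then $\hat\rho^2-t^2$ is affine, so $\hat\rho<\rho$ on $(t_1,t_2)$. Since $\|s_j(t_2)-s_j(t_1)\|\le t_2-t_1$, the law of cosines shows that $\Theta(\hat\rho)$ is at least the angle between $s_j(t_1)$ and $s_j(t_2)$. Lemma 1 again gives an improvement, proving the claim.

Consequently $\rho\ddot\rho\ge1-\dot\rho^2$ in the sense of measures. Thus $\dot\rho$ is nondecreasing, and strictly increasing where $|\dot\rho|<1$. This gives $\alpha'$ and $\beta'$. If $d=1$, then $\theta=0$, so $|\dot\rho|=1$ almost everywhere. ∎

Call the times $\alpha,\alpha',\beta',\beta$ of all visits **breakpoints**. There are at most $4NV$ of them. It remains to describe the motion on an interval $(a,b)$ between consecutive breakpoints, with $0$ allowed as the first endpoint.

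Fix a target $i$, and write $R=R_i$, $\Psi=\Psi_i$ and $\rho_k=\|s_k-x_i\|$. An agent is **straight** on an interval if its velocity is constant there, of norm $0$ or $1$. Let $F$ be the set of agents that sense $x_i$ on $(a,b)$ and are not straight on $(a,b)$. We may assume $F\neq\emptyset$.

The **team** of $j\in F$ consists of all agents sensing $x_i$. The one exception is when an agent rests on $x_i$; the team of $j$ is then $\{j\}$. For a team $G$, put

$$f=A_i-B_i+B_i\prod_{k\in G}m_k(\rho_k),\qquad \partial_kf=\frac{\partial f}{\partial\rho_k}.$$

We say that $j$ **turns with weight** $\lambda(t)$ if, in polar coordinates $(\rho_j,\vartheta_j)$ of a fixed plane through $x_i$, we have $0<\rho_j<r_j$, $|\dot\rho_j|<1$ and

$$\ddot\rho_j=\frac{1-\dot\rho_j^2}{\rho_j}+\gamma_j\lambda\,\rho_j(1-\dot\rho_j^2)^{3/2}\,\partial_jf,\qquad \dot\vartheta_j=\frac{\sqrt{1-\dot\rho_j^2}}{\rho_j},\tag{1}$$

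for a constant $\gamma_j>0$. With $w_j=\dot\rho_j/\sqrt{1-\dot\rho_j^2}$, the first equation becomes

$$\dot w_j=\frac{\sqrt{1+w_j^2}}{\rho_j}+\gamma_j\lambda\,\rho_j\,\partial_jf.\tag{2}$$

Straight motion at unit speed is the case $\gamma_j=0$ of (1). Assign $\gamma_k=0$ to straight team members. If the other members turn with a common weight, then

$$\ddot f=q_0+q_1\lambda,\tag{3}$$

where

$$q_0=\sum_{k,l\in G}\partial_k\partial_lf\,\dot\rho_k\dot\rho_l+\sum_{k\in G}\partial_kf\,\frac{1-\dot\rho_k^2}{\rho_k},\qquad q_1=\sum_{k\in G}\gamma_k\rho_k(\partial_kf)^2(1-\dot\rho_k^2)^{3/2}.$$

The distance from $x_i$ to a straight member is either affine in $t$ or the square root of a positive quadratic. Hence these members contribute to the product in $f$ a factor $h(t)$ that is analytic on $[a,b]$ and positive on $(a,b)$. We can thus regard $f,\dot f,q_0,q_1$ as analytic functions of the state $z=(t,(\rho_j,\dot\rho_j)_{j\in F\cap G})$, as long as $|\dot\rho_j|<1$ for these $j$. Along the trajectory, $q_0$ and $q_1$ are bounded, and $q_1>0$ on $(a,b)$.

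**Proposition 3.** If an agent rests on $x_i$ during $(a,b)$, every $j\in F$ turns with constant weight. Otherwise $f=f_i$, and all $j\in F$ turn with a common, locally bounded weight $\lambda\ge0$ of one of two types.

- **Type I.** The weight is bounded. The function $\lambda+t$ is nondecreasing, and it is constant on each open interval where $R>0$. Also $\lambda=0$ on each open interval where $R=0$ and $f<0$.
- **Type II.** We have $R\equiv0$ on $(a,b)$. For some constant $\kappa\ge0$, we have $\lambda\ge\kappa$, with equality where $f<0$. Moreover, $q_1\lambda$ is bounded.

**Proof.** Let $\mathcal D$ be the space of Lipschitz functions with compact support in $(a,b)$. By Proposition 2, for $j\in F$ the functional $\Theta$ is differentiable at $\rho_j$ along $\eta\in\mathcal D$. Its derivative is

$$\ell_j(\eta)=-\int\Big(\frac{w_j\dot\eta}{\rho_j}+\frac{\eta}{\rho_j^2\sqrt{1+w_j^2}}\Big)dt.$$

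As a distribution,

$$\ell_j=\frac1{\rho_j}\Big(\dot w_j-\frac{\sqrt{1+w_j^2}}{\rho_j}\Big).$$

Since $j$ is not straight, $\ell_j\ne0$. Thus a linear functional that is nonnegative on $\{\ell_j>0\}$ is a nonnegative multiple of $\ell_j$.

If $\ell_j(\eta)>0$, Lemma 1 applied to the whole visit shows that $\rho_j+\epsilon\eta$ is realizable for small $\epsilon>0$. The same holds after adding a term of order $\epsilon^2$ in the Lipschitz norm with the same support. No other target is affected.

*Step 1: an agent rests on $x_i$.* These variations change neither $J$ nor $K_1$. Minimality of $K_2$ gives $\int m_j'(\rho_j)\eta\ge0$ whenever $\ell_j(\eta)>0$. Hence $m_j'(\rho_j)$ is a positive multiple of $\ell_j$, which is (2) for the team $\{j\}$ with constant weight. From now on, no agent rests on $x_i$.

*Step 2: variations of $J$.* In this step $f$ denotes $f_i$ on all of $[0,T]$. Consider the convex cone

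$$\mathcal C=\Big\{\sum_{j\in F}\partial_jf\,\eta_j:\ \eta_j\in\mathcal D,\ \ell_j(\eta_j)\ge0\Big\}.$$

We claim that $\Psi(f+g)\ge\Psi(f)$ for all $g\in\mathcal C$. If this failed for some $g$, it would also fail for a nearby $g$ with every $\ell_j(\eta_j)>0$. The realizable profiles $\rho_j+\epsilon\eta_j$ give the rate $f+\epsilon g+O(\epsilon^2)$. By convexity and the Lipschitz property of $\Psi$, they would lower $J$.

The Hahn–Banach theorem now gives a subgradient $\lambda\in L^\infty(0,T)$ of $\Psi$ at $f$ with $\int\lambda g\ge0$ on $\mathcal C$. Therefore

$$\lambda\,\partial_jf=L_j\ell_j\quad\text{on }(a,b),\qquad L_j\ge0.\tag{4}$$

Monotonicity of $\Psi$ gives $\lambda\ge0$. Let $\varphi\in C_c^1(0,T)$ satisfy $R+\varphi\ge0$. By minimality of the reflection, $\Psi(f+\dot\varphi)\le\Psi(f)+\int\varphi$. Hence $\int(\lambda+t)\dot\varphi\le0$. Taking $\varphi\ge0$ shows that $\lambda+t$ is nondecreasing. Taking small $\varphi$ of either sign, supported in $\{R>0\}$, shows that it is locally constant there. Finally, $\dot R\ge f$ and $\Psi(\dot R)=\Psi(f)$, so $\lambda(\dot R-f)=0$ almost everywhere.

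If $\lambda$ is not zero almost everywhere on $(a,b)$, then (4) forces every $L_j>0$. We obtain Type I with $\gamma_j=1/L_j$. Otherwise $R\equiv0$ on $(a,b)$, because $\dot\lambda=-1$ wherever $R>0$.

*Step 3: variations of $K_1$ when $R\equiv0$.* Here $f\le0$ on $(a,b)$. Put $H=f+B_i-A_i>0$. For $\zeta_j\in\mathcal D$, define $\rho_j^\epsilon$ by

$$m_j(\rho_j^\epsilon)=m_j(\rho_j)e^{\epsilon\zeta_j}.$$

Its first variation is $\eta_j=\zeta_jm_j(\rho_j)/m_j'(\rho_j)$, and the new rate is $f+H(e^{\epsilon\sum\zeta_j}-1)$.

Restrict $(\zeta_j)$ to the convex cone on which $\sum\zeta_j\le0$ in a neighborhood of $\{f=0\}$. For small $\epsilon>0$ the new rate is still nonpositive, so $J$ is unchanged. By minimality of $K_1$, the numbers $-\int H\sum\zeta_j$ and $\ell_j(\eta_j)$, $j\in F$, cannot all be positive. Separation in $\mathbb R^{|F|+1}$ gives $\kappa\ge0$ and $L_j\ge0$, not all zero, such that on this cone

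$$\sum_{j\in F}\Phi_j(\zeta_j)\le0,\qquad \Phi_j(\zeta):=L_j\ell_j\Big(\zeta\frac{m_j}{m_j'}\Big)-\kappa\int H\zeta.$$

Choosing $\zeta_j=-\zeta_k$ and all other components zero shows that the $\Phi_j$ coincide. Choosing one nonpositive component shows that their common value is a positive functional. It is thus a Radon measure on $(a,b)$, which we write as $H\,d\nu$. It vanishes on $\{f<0\}$, where both signs are allowed. Since $\partial_jf=Hm_j'/m_j$, we get

$$L_j\ell_j=\partial_jf\,(\kappa\,dt+d\nu).$$

The measure $\kappa\,dt+d\nu$ is nonzero, because the multipliers are not all zero and every $\ell_j\ne0$. So every $L_j>0$, and (2) holds in the sense of measures with $\gamma_j=1/L_j$.

An atom of $\nu$ would make $\dot f$ jump upward at a maximum of $f$, which is impossible. Hence $\dot f$ is continuous, and it vanishes on $\{f=0\}$. Off this set, $|\ddot f|=|q_0+\kappa q_1|$ is uniformly bounded. It follows that $\dot f$ is Lipschitz on $(a,b)$. By (3), $q_1\,d\nu$ has a bounded density. This is Type II. ∎

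## IV. Finiteness of the Number of Events

We continue with a weight of Type I or Type II, and set $\kappa=0$ in Type I. Define

$$Z=\{t\in(a,b):R(t)=f(t)=0\}.$$

A **gap** is a component of $(a,b)\setminus Z$ with both endpoints in $Z$.

**Lemma 2.** On each component of $(a,b)\setminus Z$, we have $\lambda=(\tau-t)_+$ for some $\tau$ in Type I, and $\lambda=\kappa$ in Type II. On $Z$, we have $\dot f\ge0$. Each gap contains a point at which $\dot f$ attains its minimum over the closed gap, and there $\dot f<0$ and $\ddot f=0$.

**Proof.** If $R(t)=0$, then $f$ cannot be positive throughout a left neighborhood of $t$. Thus $f(t)\le0$, and $\dot f\ge0$ on $Z$.

If $R(t)=0$ at a point of a component, then $f(t)<0$. Hence $R=0$ and $f<0$ for the rest of that component. In Type I, the weight therefore has slope $-1$ on an initial part and is zero on the remainder; either part may be empty. It is nonnegative and cannot jump downward, so it equals $(\tau-t)_+$. Type II is immediate.

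If $f\ge0$ on a gap, then $R$ is nondecreasing there and zero at both ends. This forces $f=R=0$, which is impossible. So $f$, and hence $\dot f$, takes a negative value in the gap. Since $\dot f\ge0$ at the ends, its minimum is attained inside. By (3), $f$ is twice continuously differentiable there. ∎

Call this minimum point, choosing one if there are several, the **marked point** of the gap.

**Lemma 3.** Gaps cannot accumulate at a point of $[a,b]$ near which $\lambda$ is bounded.

**Proof.** Suppose that they do, and translate that point to $0$. Work on one side of $0$ from which gaps accumulate, as close to $0$ as needed. Let $I_t$ be the interval between $0$ and $t$. The letter $C$ denotes constants independent of $t$.

By (2) and Gronwall's inequality, the $w_j$ are bounded. So $z$ extends to $0$ as a Lipschitz function with $|\dot\rho_j(0)|<1$. Lemma 2 and continuity give $f(0)=\dot f(0)=0$. In particular $h(0)>0$, so $q_1$ is bounded away from zero. Define

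$$\lambda^*(z)=-\frac{q_0(z)}{q_1(z)},\qquad \psi(t)=\lambda^*(z(t))-\kappa,\qquad e=\lambda-\kappa-\psi.$$

Then $\ddot f=q_1e$, and $e=0$ at marked points.

Equation (1) has the form $\dot z=X_0(z)+eX_1(z)$, with $X_0,X_1$ analytic. Let $\bar z$ solve $\dot{\bar z}=X_0(\bar z)$ with $\bar z(0)=z(0)$. The function $\bar\psi=\lambda^*(\bar z)-\kappa$ is analytic near $0$. Gronwall's inequality gives

$$|\psi-\bar\psi|(t)\le C\int_{I_t}|e|,\qquad |\dot\psi-\dot{\bar\psi}|(t)\le C\Big(|e(t)|+\int_{I_t}|e|\Big),\tag{5}$$

the second almost everywhere. We will also use that any function $g$ analytic near $0$ satisfies $\max_{I_t}|g|\le2|g(t)|$ for all small $t$.

*Case 1: $\lambda(t)=\kappa$ at marked points $t$ arbitrarily close to $0$.* This always holds in Type II. At such a point $\psi(t)=0$. We first show that

$$\int_{I_t}q_1(\lambda-\kappa)\le\int_{I_t}q_1|\psi|.\tag{6}$$

If $t>0$, this follows from $\int_0^tq_1e=\dot f(t)<0$. If $t<0$, let $\beta$ be the right end of its gap. By Lemma 2, $\lambda=\kappa$ on $[t,\beta)$. Also $\int_\beta^0q_1e=-\dot f(\beta)\le0$, and (6) follows again.

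Put $D=\int_{I_t}|e|$. Since $\lambda\ge\kappa$, inequalities (5) and (6) give

$$D\le C\int_{I_t}|\psi|\le C|t|\big(|\bar\psi(t)|+D\big).$$

Moreover, $|\bar\psi(t)|=|\bar\psi(t)-\psi(t)|\le CD$. Hence $D\le C|t|D$, so $D=0$ for small $t$. Then $\dot f(t)=\dot f(0)=0$, contradicting Lemma 2.

*Case 2: the weight is of Type I and is positive at all marked points near $0$.* Since $\lambda+t$ is monotone, $e$ has a one-sided limit at $0$. This limit is zero, because $e$ vanishes at marked points.

In the part of a gap where $\lambda>0$, we have $\dot e=-1-\dot\psi$. The function $e$ cannot be strictly decreasing near a marked point, since $\dot f$ has a minimum there. Together with (5), this gives $\dot{\bar\psi}(0)\le-1$. Thus $\psi$ is strictly decreasing near $0$. It equals $\lambda>0$ at marked points, and every nearby point on our side lies between two of them. Hence $\psi>0$ on that side.

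In the part of a gap where $\lambda=0$, the function $e=-\psi$ is therefore negative, and $|e|$ decreases. In particular, every zero of $e$ in a gap lies where $\lambda>0$.

Let $t$ be either a point of $Z$ or a zero of $e$ in a gap. Let $E(t)$ be the essential supremum of $|e|$ on $I_t$. We have $e=0$ almost everywhere on $Z$, because $f$ vanishes there and $\dot f$ is Lipschitz. Each gap that meets the interior of $I_t$ contains a zero of $e$ in $I_t$, namely its marked point or $t$ itself. Integrating from that zero, and using that $|e|$ decreases once $\lambda=0$, we obtain

$$E(t)\le\int_{I_t}|1+\dot\psi|.$$

Put $g=-1-\dot{\bar\psi}$, an analytic function. By (5), $E(t)\le C|t|(|g(t)|+E(t))$. Hence

$$E(t)\le C|t|\,|g(t)|\tag{7}$$

for all such $t$ near $0$.

If $g\equiv0$, applying (7) at a marked point gives $\dot f=0$ there, a contradiction. So $g$ has a constant nonzero sign on our side of $0$. Where $\lambda>0$ in a gap, (5) gives

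$$\dot e(t)=g(t)+O\Big(|e(t)|+\int_{I_t}|e|\Big).\tag{8}$$

By (7) and (8), $\dot e$ has the strict sign of $g$ almost everywhere near each zero of $e$ in a gap. At marked points that sign cannot be negative, so $g>0$. Thus $e$ crosses zero only upward. In every gap near $0$, it is first negative and then positive.

Take one such gap, with right end $\beta$. Just before $\beta$ we have $\lambda>\psi>0$. If $e(\beta^-)=0$, then (7) at $\beta$ and (8) would make $e$ strictly increasing just before $\beta$. This is incompatible with $e>0$ there. Hence $e(\beta^-)>0$.

The weight cannot jump downward, so $e(\beta^+)>0$. Since $f(\beta)=0$ and $\dot f(\beta)\ge0$, we get $f>0$ just after $\beta$. If the first gap was chosen close enough to $0$, another gap near $0$ therefore begins at $\beta$, with $e$ initially positive. This is a contradiction. ∎

A weight of Type II may be unbounded at $a$ or $b$, so one possibility remains.

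**Lemma 4.** In Type II, gaps cannot accumulate at $a$ or $b$.

**Proof.** Equation (1) and the Type II conditions are invariant under time reversal. It suffices to treat $a$, which we translate to $0$. Suppose that gaps accumulate there. Then $f(0)=0$, so each $\partial_jf$, $j\in F$, is bounded away from zero near $0$.

If $\lambda$ is integrable near $0$, then (2) bounds the $w_j$. So $q_1$ is bounded away from zero. As $q_1\lambda$ is bounded, Lemma 3 applies.

Otherwise, (2) gives $w_j\to-\infty$, and so $\dot\rho_j\to-1$, for every $j\in F$. View $f$ as a function of $t$ and $(\rho_j)_{j\in F}$, and set

$$\varepsilon(t)=\sum_{j\in F}(1+\dot\rho_j(t)),\qquad Y(t)=f\big(t,(\rho_j(0)-t)_{j\in F}\big).$$

The function $Y$ is analytic near $0$. The function $\varepsilon$ is positive and increasing, and tends to zero as $t\downarrow0$. Hence $0\le\rho_j(t)-\rho_j(0)+t\le t\varepsilon(t)$, and

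$$\dot f=\dot Y+\sum_{j\in F}\partial_jf\,(1+\dot\rho_j)+O(t\varepsilon).$$

It follows that $c\varepsilon\le\dot f-\dot Y\le C\varepsilon$ near $0$, with $c>0$. Since $\dot f=0$ on $Z$ in Type II, we obtain $\dot Y(0)=0$.

In a gap, $\lambda=\kappa$, so (1) gives $\ddot\rho_j=O(\varepsilon)$. Differentiating $f$ twice then gives $\ddot f=\ddot Y+O(\varepsilon)$. At marked points, where $\dot f<0$ and $\ddot f=0$, we deduce

$$0<c\varepsilon<-\dot Y,\qquad |\ddot Y|\le C\varepsilon\le (C/c)|\dot Y|.$$

But $\dot Y$ is analytic, vanishes at $0$, and is not identically zero. Thus $|\ddot Y/\dot Y|\to\infty$ as $t\downarrow0$, a contradiction. ∎

## V. Reduction to a Parametric Optimization Problem

A **phase** is an open time interval on which the teams do not change and every agent is straight or turns according to (1). We also require the turning members of each team to share a nonnegative weight, given throughout the phase by one of two laws:

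- an **affine weight**, $\lambda=\kappa$ or $\lambda=\tau-t$, for a constant $\kappa$ or $\tau$;
- the **holding weight**, $\lambda=-q_0/q_1$, with $R_i\equiv f_i\equiv0$.

**Theorem 1.** Let Assumptions 1 and 2 hold, with any $d\ge1$ and $N\ge1$, and put $V=\lfloor T/\Delta\rfloor+1$. Canonical trajectories exist, remain in $\Omega$, and solve **P1**. Each of them has the following properties.

1. Apart from finitely many times, $[0,T]$ is the union of finitely many phases.
2. Each agent makes at most $V$ visits, each lying in a plane through its target. It moves at full speed except when resting exactly on a target.
3. The control is locally Lipschitz on $(0,T)$ outside a set of at most $4NV$ times.
4. If $N=1$, then $6V$ phases suffice and all weights are affine.
5. If $d=1$, then $4NV$ phases suffice and all controls lie in $\{-1,0,1\}$.

**Proof.** Existence was shown in Section II. Proposition 1 shows that a canonical trajectory stays in $\Omega$, so it solves **P1**. Properties 2 and 5 follow from Propositions 1 and 2. Property 3 follows from (1), because the weights in Proposition 3 are locally bounded between breakpoints.

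For property 1, fix an interval between breakpoints and a target. If no agent turns there, or if one rests on the target, no further subdivision is needed. Otherwise, Lemmas 3 and 4 show that there are finitely many gaps. Hence $Z$ is a finite union of points and intervals. On the interior of each such interval, (3) gives the holding weight. Each component of the complement splits into at most two intervals of affine weight, by Lemma 2. Take the common refinement over all targets.

If $N=1$, then $f$ is an increasing function of the strictly convex distance $\rho$. At most one point satisfies both $f=0$ and $\dot f\ge0$, so $Z$ has at most one point. Before that point, or throughout if there is none, there are at most two affine pieces. After it, $f>0$ and $R>0$, so there is only one. Adding the two radial parts and the passage leading to the visit gives at most six phases per visit. ∎

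On a phase, the motion solves an analytic differential equation. It is therefore determined by discrete labels and at most $(2d+2)N+1$ real numbers. These are the duration, the positions and velocities at the midpoint, the constants $\gamma_j$, and one weight constant per team. Thus **P1** has the same minimum as the parametric problem over finite concatenations of phases, and that minimum is attained. For $d=1$, the parameters reduce to the switching points and dwell times of [1].

## VI. An Example Requiring Curved Phases

We now show that neither the affine nor the holding law can be dropped, even for linear sensing.

**Proposition 4.** There is an instance with $\Omega=\mathbb R^2$, $N=M=2$ and linear sensing that satisfies Assumption 2 and has the following property. In every optimal trajectory, agent 1 first turns with a holding weight that is not affine on any subinterval. It then turns with a positive weight $\tau-t$ while $R_1>0$.

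**Proof.** Take $r_1=10$, $r_2=1$, $T=25$, $x_1=0$ and $R_1(0)=R_2(0)=0$. Let $\|s_1(0)\|=2/3$ and $\|s_2(0)\|=1$. For a large constant $\mu$, put $B_1=10\mu$ and $A_1=B_1-2\mu/3$. The second target is specified below.

Let agent 2 go straight to $x_1$ and rest there. Writing $\rho=\|s_1\|$, we then have

$$f_1=\mu g,\qquad g=(1-t)\rho-\tfrac23\qquad\text{on }[0,1],$$

and $f_1<0$ afterward.

*The reference path.* We construct a planar unit-speed path $s$ for agent 1 on $[0,1]$ that satisfies

$$\dot w=\frac{\sqrt{1+w^2}}{\rho}+\Lambda(t)(1-t)\rho.\tag{9}$$

This is (2) with $\gamma_1=1$ and $\lambda=\Lambda/\mu$.

On $[0,t_1]$, where $t_1=1/10$, take $\rho=2/(3(1-t))$. Then $g=0$ and $2/3\le\dot\rho<1$. Equation (9) holds with

$$\Lambda=\frac{3(3\dot\rho^2-1)}{2\rho(1-\dot\rho^2)^{3/2}}.$$

This function is positive and increasing. It is not affine on any subinterval, since its analytic continuation blows up as $\dot\rho\to1$.

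Write $\Lambda_1=\Lambda(t_1^-)$. After $t_1$, continue (9) with

$$\Lambda=(\xi-y)_+,\qquad y=\mu(t-t_1),\qquad \xi\in[\Lambda_1,2\Lambda_1].$$

For $0\le y\le\xi$, the state changes by $O(1/\mu)$. Hence $\ddot g=c(\xi-\Lambda_1-y)+O(1/\mu)$, for a constant $c>0$ independent of $\mu$. Integrating,

$$\mu^3\int_{t_1}^tg=cy^3\Big(\frac{\xi-\Lambda_1}{6}-\frac y{24}+O(1/\mu)\Big).$$

By the intermediate value theorem, some $\xi=\frac43\Lambda_1+O(1/\mu)$ makes this integral vanish at $t_2=t_1+\xi/\mu$. For large $\mu$, the integral is positive when $0<y\le7\xi/8$. When $7\xi/8\le y\le\xi$, we have

$$\mu^2g=cy^2\big((3\xi-4y)/24+O(1/\mu)\big)<0.$$

So the integral is positive on all of $(t_1,t_2)$. The same expansions show that $g$, $\dot g$ and $\ddot g$ are negative at $t_2$.

After $t_2$ the path is straight. There $\dot\rho$ is positive and increasing, while $\ddot\rho$ is positive and decreasing. Hence $\ddot g=-2\dot\rho+(1-t)\ddot\rho$ decreases, and $g$ stays negative. We conclude that $R_1>0$ exactly on $(t_1,t_2)$, and that $\lambda=\Lambda/\mu$ has the Type I properties on $[0,1]$.

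Set $u=\dot s$ and $\chi=u/(\rho\sqrt{1-\dot\rho^2})$. Differentiating in polar coordinates and using (9) gives

$$\dot\chi=\Lambda(1-t)\,s/\rho.$$

*The second target.* Put $x_2=s(1)+30u(1)$ and $B_2=500A_2$. Then $\|x_2\|>28$, so Assumption 2 holds and agent 2 cannot sense $x_2$ before $T$. The motion prescribed for agent 2 is therefore a best choice for every path of agent 1.

Let $\tilde s$ be any path of agent 1 on $[0,1]$. Its final distance $D$ from $x_2$ lies in $[28,32]$. Its best continuation goes straight to $x_2$, entering sensing range at time $\delta=D-9\le23$. It empties that target within one more unit of time. The resulting integral of $R_2$ is

$$W(D)=A_2\Big(\frac{\delta^2}2+\int_0^1(\delta+\sigma-25\sigma^2)_+\,d\sigma\Big).$$

This is convex and strictly increasing in $D$. Choose $A_2>0$ so that $\|\chi(1)\|$ is a subgradient at $D=30$. Then

$$W(D)-W(30)\ge-\chi(1)\cdot(\tilde s(1)-s(1)).\tag{10}$$

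*Optimality.* Since $-d\lambda\le dt$, $\lambda\ge0$, and $\tilde R_1(0)=\lambda(1)=0$, integration by parts gives

$$\int_0^T\tilde R_1\ge\int_0^1\lambda\dot{\tilde R}_1\ge\int_0^1\lambda\tilde f_1.$$

Equality holds for the reference path. By convexity of the norm,

$$\int_0^T(\tilde R_1-R_1)\ge\int_0^1\Lambda(1-t)(\|\tilde s\|-\|s\|)\ge\int_0^1\dot\chi\cdot(\tilde s-s).$$

Adding (10) and integrating by parts, we find

$$T(\tilde J-J)\ge\int_0^1\big(\|\chi\|-\chi\cdot\dot{\tilde s}\big)\,dt\ge0.$$

The last integral vanishes only if $\tilde s=s$. Thus agent 1 follows the reference path on $[0,1]$ in every optimal trajectory, and $R_1$ is always the one computed above. This forces $\|s_2(t)\|=1-t$ on $[0,t_2]$. The two required phases are $(0,t_1)$ and $(t_1,t_2)$. ∎

## VII. Conclusion

For isolated static targets and sensing functions satisfying Assumption 1, the finite description of optimal persistent monitoring trajectories extends from the line to convex mission spaces of any dimension. In addition to straight motion and dwelling, it uses one planar turning law, with an affine or a holding weight.

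Three questions are not settled here. For $N\ge2$ and $d\ge2$, we bound the number of control discontinuities explicitly, but we prove only that the number of phases is finite. Overlapping sensing ranges are not covered. Finally, the reduction identifies a family containing a global optimum, but it does not give an efficient method for finding that optimum.

## References

[1] N. Zhou, X. Yu, S. B. Andersson, and C. G. Cassandras, "Optimal event-driven multi-agent persistent monitoring of a finite set of targets," arXiv:1603.04128, 2016.

[2] N. Zhou, X. Yu, S. B. Andersson, and C. G. Cassandras, "Optimal event-driven multiagent persistent monitoring of a finite set of data sources," *IEEE Trans. Automatic Control*, vol. 63, no. 12, 2018.

[3] C. G. Cassandras, X. Lin, and X. Ding, "An optimal control approach to the multi-agent persistent monitoring problem," *IEEE Trans. Automatic Control*, vol. 58, no. 4, pp. 947–961, 2013.

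[4] S. C. Pinto, S. B. Andersson, J. M. Hendrickx, and C. G. Cassandras, "Multi-agent persistent monitoring of targets with uncertain states," arXiv:2004.09647, 2020.

[5] J. Hall, S. B. Andersson, and C. G. Cassandras, "Optimal persistent monitoring of mobile targets in one dimension," arXiv:2210.01294, 2022.

[6] X. Lin and C. G. Cassandras, "An optimal control approach to the multi-agent persistent monitoring problem in two-dimensional spaces," arXiv:1308.0345, 2013.

[7] J. Hall, L. E. Beaver, C. G. Cassandras, and S. B. Andersson, "A bilevel optimization scheme for persistent monitoring," arXiv:2304.03667, 2023.

[8] F. Albrecht and I. D. Berg, "Geodesics in Euclidean space with analytic obstacles," *Proc. Amer. Math. Soc.*, vol. 113, pp. 201–207, 1991.

[9] J.-S. Pang and J. Shen, "Strongly regular differential variational systems," *IEEE Trans. Automatic Control*, vol. 52, no. 2, pp. 242–255, 2007.
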